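# SHARP ITERATION COUNTS OF THE ONE-LEVEL RESTRICTED ADDITIVE SCHWARZ METHOD FOR A COMPLEMENTARITY PROBLEM WITH RANDOM DATA

Claude

*Autonomous unpublished manuscript*

### Abstract

The restricted additive Schwarz method (RAS), with cubic subdomains and no coarse space, is analyzed for a nonlinear complementarity problem on a lattice cube with $n$ nodes in dimension $d\ge2$. The problem involves the discrete Laplacian, a bounded obstacle, a concave nondecreasing source term $g$, and bounded i.i.d. data $\xi$. Fix the subdomain size, the overlap and the tolerance, and start at the obstacle. If $\xi+g(\infty)$ has negative mean, the iteration count is of order $n^{2/d}\log n$. If it has positive mean and is negative with positive probability, the count is only of order $(\log n)^{2/d}\log\log n$. Both statements hold with high probability, and both leading constants are determined. In the second case the effect of overlap is also estimated: the convergence factor stays away from one exactly when the overlap is at least of order $(\log n)^{1/d}$.

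*Mathematics subject classification:* 65N55, 65K15, 60K37.

*Key words:* Nonlinear complementarity problem, Restricted additive Schwarz method, Scalability, Random data, Large deviations.

## 1. Introduction

Let $S=\{1,\dots,L\}^d$, where $d\ge2$, and $n=L^d$. We study the nonlinear complementarity problem (NCP) of finding $u\in R^S$ with

$$u\ge\phi,\qquad F(u):=Au+g(u)+\xi\ge0,\qquad (u-\phi)^TF(u)=0. \tag{1.1}$$

Here $(Au)(x)=-\Delta u(x)=\sum_{y\sim x}(u(x)-u(y))$, with $u=0$ outside $S$. We assume throughout that

- $g:[0,\infty)\to R$ is continuous, concave and nondecreasing, and acts componentwise;
- the variables $\xi(x)$, $x\in\mathbb Z^d$, are i.i.d. and bounded;
- $0\le\phi\le M$, and the initial guess satisfies $|u^0|\le M$, for a fixed $M\ge1$.

The obstacle problem ($g=0$) and Michaelis–Menten absorption ($g(u)=u/(1+u)$) are the main examples.

RAS is due to Cai and Sarkis [8], and its theory for $M$-matrices to Frommer and Szyld [12]. Xu, Huang, Xie and Sun [18] proved its global convergence for NCP by dominating the error by the linear RAS iteration for $A$. Their test problems include a Michaelis–Menten term and random data, and they examine numerically the influence of the overlap and of the number of subdomains.

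The dominating iteration in [18] involves neither $g$, $\xi$ nor $\phi$. For subdomains of fixed size it therefore needs order $n^{2/d}$ steps per digit. Other Schwarz theories likewise recover the estimates of the linear problem, see, e.g., [4, 16]. One-level methods are known to be scalable for certain geometries, in which the subdomains stay close to the Dirichlet boundary [9]. But errors in (1.1) are also absorbed by the contact set and by the source term, at places that depend on the unknown solution. We ask whether this absorption can replace a coarse space for typical data, and how much overlap is then required.

The answer depends on

$$\zeta=\xi+g(\infty),\qquad \mu=\mathbb E\zeta(0),\qquad \mu_0=\operatorname{ess\,inf}\zeta(0),$$

where $\mu=\mu_0=\infty$ if $g$ is unbounded. When $\mu_0<0<\mu$, let

$$I(y)=\sup_{\theta\ge0}\big(-\theta y-\log\mathbb Ee^{-\theta\zeta(0)}\big)$$

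be Cramér's rate function, which is positive and continuous on $(\mu_0,\mu)$. Let $\lambda_d$ be the first Dirichlet eigenvalue of the ball of unit volume in $R^d$, and put

$$\Lambda=\begin{cases}\lambda_d\,\big(I(0)/\log n\big)^{2/d},&\mu_0<0<\mu,\\ d\pi^2n^{-2/d},&\mu<0.\end{cases} \tag{1.2}$$

Take cubic subdomains of fixed side $H$ and overlap $\delta<H$, and let $u^0\le\phi$. We prove that in both cases of (1.2) the number of steps needed to reach a max-norm error $\mathrm{tol}\le1$ is

$$(1+o(1))\,\frac1{\kappa\Lambda}\log\frac1{\Lambda\,\mathrm{tol}}\qquad\text{in probability as }n\to\infty. \tag{1.3}$$

The number $\kappa\asymp H(\delta+1)$ depends only on $d,H,\delta$. Thus the count falls from a power of $n$ to a power of $\log n$ when $\mu$ becomes positive. If $\mu_0>0$, it is bounded in $n$. For $\mu_0<0<\mu$ we also let $H$ and $\delta$ grow with $n$, and find the order of the convergence rate for all overlaps up to a small multiple of $\log n$. The borderline cases $\mu=0$ and $\mu_0=0$ are not treated.

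For $g=\phi=u^0=0$, $H=1$ and $\delta=0$, RAS is parallel toppling of the divisible sandpile. In that setting $\mu=0$ is the known threshold for stabilization on the infinite lattice [14]; a related threshold occurs in random homogenization [7]. Moment bounds for the solution when $\mu>0$ are given in [3]. Its growth at $\mu=0$ is found in [2], where rare balls produce the scale $(\log t)^{2/d}$ for $d\ge5$. It is also shown in [2] that the noncontact set percolates for small $\mu>0$, so our problem does not split into small independent pieces. To our knowledge, (1.3) for $\mu>0$ is new even for this special iteration.

The first expression in (1.2) has the form of the principal eigenvalue among Poisson traps of intensity $I(0)$, see Sznitman [17]. Our traps, however, are a nonlinear and nonlocal function of the data. To handle them we replace the weight $A^{-1}e$, $e>0$, of [12, 18] by the difference between a supersolution and the solution. The random walk representation that we use goes back to Lions [15].

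Section 2 describes the method and the associated random walk. Section 3 proves (1.3), and Section 4 treats the effect of overlap. Section 5 gives two examples, and Section 6 concludes.

## 2. Restricted Additive Schwarz Method

Let $H$ divide $L$, let $0\le\delta<H$, and write $D=\delta+1$. For $i\in\mathbb Z^d$ let $Q_i=Hi+\{1,\dots,H\}^d$, and let $Q_{i,\delta}$ consist of the nodes at graph distance at most $\delta$ from $Q_i$. For $Q_i\subset S$ put $S_{i,\delta}=Q_{i,\delta}\cap S$.

**Algorithm 2.1 (RAS [18]).** Given $u^k$, perform the following for every $Q_i\subset S$.

*Substep 1.* Find $y$ which equals $u^k$ outside $S_{i,\delta}$ and satisfies $y\ge\phi$, $F(y)\ge0$, $(y-\phi)F(y)=0$ at each node of $S_{i,\delta}$.

*Substep 2.* Set $u^{k+1}=y$ on $Q_i$.

Problem (1.1) and the local problems are strongly convex minimization problems, so they are uniquely solvable. Let $\bar u$ solve (1.1), and let $\varepsilon^k=u^k-\bar u$.

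**Lemma 2.1.** *Let $y$ satisfy the complementarity conditions on $U\subset S$. If $v\ge\phi$ and $F(v)\ge0$ on $U$, and $v\ge y$ on $S\setminus U$, then $v\ge y$.*

*Proof.* On $\{y>v\}$ we have $F(y)=0\le F(v)$, and hence $A(y-v)\le0$. By the maximum principle this set is empty. □

The symbols $\mathbb P,\mathbb E$ refer to $\xi$. "With high probability" means on an event, determined by $\xi$, whose probability tends to one as $n\to\infty$. Positive constants $c,C$ may depend on $d,g,M$, the law of $\xi$ and fixed auxiliary parameters, but not on $n,k,\phi,u^0$. They depend on $H,\delta$ only where these are declared fixed.

We write $\|\cdot\|$ for the Euclidean norm, $\nabla$ for differences along edges, and $B_R(x)=\{y\in\mathbb Z^d:|y-x|_\infty<R\}$. For finite $U\subset\mathbb Z^d$, let $A_U$ be the matrix of $-\Delta$ on $U$ with zero exterior values, $\lambda(U)$ its least eigenvalue, and $G_U=A_U^{-1}$. By the maximum principle, $\|G_U\|\le\|G_U\|_\infty\le CR^2$ if $U\subset B_R(x)$ and $R\ge1$. Similarly,

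$$G_U\mathbf 1(x)\ge\frac{R^2-\|x-x_0\|^2}{2d}\quad\text{if }U\supset\{y\in\mathbb Z^d:\|y-x_0\|<R\}. \tag{2.1}$$

If $g$ is bounded, then $A\bar u\ge-\zeta$ and $\bar u\ge0$, so

$$\bar u\ge G_U(-\zeta)\quad\text{on every }U\subset S. \tag{2.2}$$

Let $X_t$ be the random walk on $\mathbb Z^d$ that jumps to each neighbor at rate one. Write $P_x,E_x$ for its law and expectation when $X_0=x$, and $\sigma_U$ for its exit time from $U$. At a maximum point $x$ of a nonnegative principal eigenvector of $A_U$,

$$P_x(\sigma_U>t)=e^{-tA_U}\mathbf 1(x)\ge e^{-\lambda(U)t}\quad\text{for all }t\ge0. \tag{2.3}$$

Put $\tau_0=0$. If $X_{\tau_k}\in Q_i$, let $\tau_{k+1}$ be the next time at which the walk is outside $Q_{i,\delta}$.

For $W\ge0$ on $S$, viewed also as a diagonal matrix, let $T_W$ be the linear RAS iteration matrix of $A+W$. That is, $T_W\psi=h$ on $Q_i$, where $(A+W)h=0$ on $S_{i,\delta}$ and $h=\psi$ elsewhere. Kill the walk at rate $W$ and on leaving $S$, and call its lifetime $\vartheta$. The Feynman–Kac formula and the strong Markov property give

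$$T_W^k\psi(x)=E_x[\psi(X_{\tau_k});\tau_k<\vartheta],\quad e^{-t(A+W)}\mathbf 1(x)=P_x(\vartheta>t),\quad (A+W)^{-1}\mathbf 1(x)=E_x\vartheta. \tag{2.4}$$

Since $P_x(X_{2t}=x)\le Ct^{-d/2}$, we also have

$$\|e^{-tA_U}\mathbf 1_{\{x\}}\|\le Ct^{-d/4},\qquad\|e^{-t(A+W)}\mathbf 1_{\{x\}}\|\le Ct^{-d/4}. \tag{2.5}$$

**Lemma 2.2.** *The mean exit time from $Q_{i,\delta}$ is at most $2H^2$ from every point. For $j\ge1$, the conditional mean of $\tau_{j+1}-\tau_j$, given the path up to $\tau_j$, is at most $2HD$. For $k\ge1$,*

$$P_x(\tau_k\le t)\le\frac{2d^2}{kD}\Big(\sqrt{2t}+\frac{2t}H\Big). \tag{2.6}$$

*Proof.* A coordinate of the walk at distances $s,s'$ from the two exit points of an interval leaves it in mean time $ss'/2$. For a coordinate range of $Q_{i,\delta}$ we have $s+s'=H+2\delta+1\le3H$, which proves the first claim. At time $\tau_j$, some coordinate is at a distance $s\in[1,D]$ beyond the previous cube. In the new subdomain its distances to the exit points are $s+\delta\le2D$ and $H+D-s\le2H$. This proves the second claim.

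During each interval $[\tau_j,\tau_{j+1}]$, one of the $2d$ martingales $Y=X^{(l)}$, $Y=1-X^{(l)}$ makes an upcrossing of $[a,a+D/d]$ for some $a\in H\mathbb Z$. By Doob's inequality, the mean number of upcrossings of this interval by time $t$ is at most

$$\frac dD\,E_x\big[(Y_t-a)_+-(Y_0-a)_+-\mathbf 1_{\{Y_0>a\}}(Y_t-Y_0)\big].$$

The expression in brackets is at most $|Y_t-Y_0|$, and it vanishes unless $a$ lies between $Y_0$ and $Y_t$. Its sum over $a$ is therefore at most $|Y_t-Y_0|+|Y_t-Y_0|^2/H$. As $E_x|Y_t-Y_0|^2=2t$, Markov's inequality gives (2.6). □

**Lemma 2.3.** *Fix $H,\delta$. There is $\kappa=\kappa(d,H,\delta)\in[HD/(4d^2),\,2HD]$ such that, for each $\eta>0$,*

$$P_x(|\tau_k-\kappa k|>\eta\kappa k)\le Ce^{-ck}\quad\text{for all }x,k.$$

*Proof.* The residues of $X_{\tau_k}$ modulo $H$ form a finite Markov chain. One state can be reached in one step from every state: move inside $Q_i$ to $Hi+(1,\dots,1)$, and then along the first axis. So there is a unique invariant law $\pi$. Define $\kappa=\sum_x\pi(x)E_x\tau_1$.

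The Poisson equation $\chi(x)-E_x\chi(X_{\tau_1})=E_x\tau_1-\kappa$ has a periodic solution. Then $\tau_k-\kappa k+\chi(X_{\tau_k})$ is a martingale whose increments have a uniformly bounded conditional exponential moment. The exponential Chebyshev inequality gives the estimate. Lemma 2.2 gives $\kappa\le2HD$. For the lower bound take $t=(1+\eta)\kappa k$ in (2.6), and let $k\to\infty$ and then $\eta\to0$. □

## 3. Global Convergence Rate of RAS

We begin with two deterministic estimates. The first sharpens the linear domination in [18] by turning the multiplier $F(\bar u)$ and the slope of $g$ into a killing rate.

**Lemma 3.1.** *Let $v>M$ and $F(v)\ge\alpha$ on $S$, where $\alpha>0$. Then $\omega=v-\bar u>0$, and with*

$$W=\frac{g(v)-g(\bar u)+F(\bar u)}{\omega}\ge0$$

*we have $(A+W)\omega=F(v)$ and $|\varepsilon^{k+1}|\le T_W|\varepsilon^k|$ for all $k$.*

*Proof.* By Lemma 2.1, $\bar u$, all iterates and all local solutions are at most $v$. If $\omega(x)=0$, then $F(\bar u)(x)=0$ and $F(v)(x)=A\omega(x)\le0$, a contradiction. The identity for $\omega$ follows from the definition of $W$.

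Let $y$ be a local solution and $e=y-\bar u$. Consider a node of $S_{i,\delta}$. If $e>0$ there, then $F(y)=0$ and $e\le\omega$. Concavity of $g$ and $F(\bar u)\ge0$ give

$$0=Ae+g(y)-g(\bar u)+F(\bar u)\ge Ae+We.$$

If $e<0$, then $F(\bar u)=0\le F(y)$, and concavity gives

$$0\ge-Ae+g(\bar u)-g(y)\ge-Ae+W|e|.$$

At every node $A|e|\le\operatorname{sgn}(e)Ae$. Thus $(A+W)|e|\le0$ on $S_{i,\delta}$, while $|e|=|\varepsilon^k|$ elsewhere. The maximum principle finishes the proof. □

Since $\omega\le v$ and $|\varepsilon^0|\le2v$, we obtain from (2.4)

$$|\varepsilon^k(x)|\le2E_x[v(X_{\tau_k});\tau_k<\vartheta],\qquad E_x\vartheta\le v(x)/\alpha. \tag{3.1}$$

Use $P_x(\vartheta>\tau_k)\le E_x\vartheta/t+P_x(\tau_k\le t)$ with $t=4R^2/\alpha$. By (2.6),

$$P_x(\vartheta>\tau_k)\le\tfrac12\quad\text{if }v(x)\le R^2\text{ and }k\ge C(R+R^2/H)/D. \tag{3.2}$$

The symmetric matrix $A+W-\operatorname{diag}(\alpha/\omega)$ has nonpositive off-diagonal entries and maps $\omega>0$ to a nonnegative vector. So it is positive semidefinite, and

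$$\psi^T(A+W)\psi\ge\alpha\sum_S\psi^2/v. \tag{3.3}$$

This is a version of the effective potential inequality of [1].

**Lemma 3.2.** *Let $u^0\le\phi$, $\ell\ge M$, and $\bar u\ge2\ell$ on $U\subset S$. Put $q=2(g(\ell)-g(\ell/2))/\ell$. Then*

$$\bar u-u^k\ge\ell p_k,\qquad p_k(x):=E_x[e^{-q\tau_k};\tau_k<\sigma_U].$$

*Proof.* The case $k=0$ holds because $p_0=\mathbf 1_U$. Assume the claim for $k$. Let $\sigma$ be the exit time from $Q_{i,\delta}$, and set

$$h(x)=E_x[e^{-q\sigma}p_k(X_\sigma);\sigma<\sigma_U],\qquad v=\bar u-\ell h.$$

Then $0\le h\le\mathbf 1_U$, so $v\ge\phi$ on $S$ and $v\ge\ell$ on $U$. Outside $S_{i,\delta}$ we have $h=p_k$, and so $v\ge u^k$.

By concavity, $g$ is $q$-Lipschitz on $[\ell,\infty)$. Hence $F(v)\ge-\ell(A+q)h$. The right side vanishes on $S_{i,\delta}\cap U$, and it is nonnegative outside $U$, where $h=0$. By Lemma 2.1 the local solution is at most $v$. Finally, $h=p_{k+1}$ on $Q_i$. □

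**Lemma 3.3.** *Fix $b,\beta>0$. Let $\rho(x)$ be independent centered variables with $|\rho(x)|\le b$. For all large $R$ and every deterministic $U\subset B_R(x_0)$,*

$$\mathbb P(\|G_U\rho\|_\infty>\beta R^2)\le e^{-cR^d}.$$

*Proof.* With $s=\beta R^2/(2b)$, write $G_U\rho=\int_0^se^{-tA_U}\rho\,dt+G_Ue^{-sA_U}\rho$. The integral is bounded by $\beta R^2/2$. By (2.5), each row of $G_Ue^{-sA_U}$ has norm at most $CR^{2-d/2}$. Apply Hoeffding's inequality to each row and sum over the rows. □

In Lemmas 3.4–3.6 we assume $\mu_0<0<\mu$. Fix $\alpha\in(0,\mu/2)$, and put $\zeta'=\zeta-2\alpha$, $\nu=\mu-2\alpha>0$ and $b=\operatorname{ess\,sup}|\zeta'(0)|$. Let $z$ solve

$$z\ge0,\qquad Az+\zeta'\ge0,\qquad z^T(Az+\zeta')=0$$

on $S$, and extend it by zero. Choose $t_0>M$ with $g(t_0)\ge g(\infty)-\alpha$. Since $A\mathbf 1\ge0$, the vector

$$v=z+t_0 \tag{3.4}$$

satisfies $F(v)\ge\alpha$ on $S$. It does not depend on $\phi$ or $u^0$. We use it in Lemma 3.1.

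For a positive integer $w$, call the sets $wj+\{1,\dots,w\}^d$, $j\in\mathbb Z^d$, *$w$-cells*, and call $wj$ the corner. A cell is *bad* if $z>w^2$ somewhere in it, and *good* otherwise.

**Lemma 3.4.** *There are $w_0,c$ such that, for $w\ge w_0$, any $s$ given distinct $w$-cells are all bad with probability at most $e^{-csw^d}$.*

*Proof.* Let $\beta=\min\{1,\nu/(8d)\}$. Call $B=B_R(x)$ *regular* if $\|G_B(\zeta'-\nu)\|_\infty\le\beta R^2/8$. For an integer $R$ let $m(R)=\max\{z(y):|y-x|_\infty\le R\}$. We claim that

$$B_{2R}(x)\text{ regular and }m(2R)\le\beta(2R)^2\quad\Longrightarrow\quad m(R)\le\beta R^2. \tag{3.5}$$

We use the nondegeneracy argument for obstacle problems [6]. Let $|y_0-x|_\infty\le R$ and $z(y_0)>0$. The function

$$\Phi=z+G_{B_{2R}(x)}(\zeta'-\nu)-\frac\nu{2d}\|\cdot-y_0\|^2$$

is harmonic on $\{z>0\}\cap B_{2R}(x)$. At an exterior neighbor $y$ of this set, either $z(y)=0$, or $\|y-y_0\|\ge R$ and $z(y)\le m(2R)\le\nu R^2/(2d)$. In both cases $\Phi(y)\le\beta R^2/2$. Hence $\Phi(y_0)\le\beta R^2/2$ and $z(y_0)\le\beta R^2$, which proves (3.5).

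As $z$ is bounded, $m(2^jw)\le\beta(2^jw)^2$ for large $j$. Descending with (3.5), we see that a bad cell with corner $x$ has an irregular cube $B_{2^jw}(x)$ for some $j\ge1$.

Take one such cube for each of the $s$ cells. Select greedily, largest first, a disjoint subfamily $B_{R_l}(x_l)$. Every corner lies in some $B_{2R_l}(x_l)$, and this cube contains at most $(4R_l/w)^d$ corners. Thus $\sum_lR_l^d\ge4^{-d}sw^d$.

Disjoint cubes are irregular independently, with probabilities at most $e^{-2c_1R_l^d}$ by Lemma 3.3. Summing over the possible subfamilies gives the bound

$$e^{-c_14^{-d}sw^d}\Big(1+\sum_{j\ge1}e^{-c_1(2^jw)^d}\Big)^s\le e^{-csw^d}$$

for large $w$. □

Write $r=(\log n)^{1/d}$. Taking $s=1$ and summing over the cells, we get

$$\|v\|_\infty\le Cr^2\quad\text{with high probability}. \tag{3.6}$$

The next lemma is the source of the sharp constant. It applies the mass-counting argument of [11], see also [2], to a level set with a small boundary. Such sets are so few that their number does not affect the constant.

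**Lemma 3.5.** *There is a constant $t_1$ such that, with high probability, every connected component of $\{z>t_1\}$ has at most $V=(1+\alpha)\log n/I(2\alpha)$ nodes.*

*Proof.* At most $(2d)^{2s}$ connected families of $s$ cells contain a given cell. Apply Lemma 3.4 with a large constant $w$ and $s=\lceil2\log n\rceil$. It follows that, with high probability, all components of $\{z>w^2\}$ have at most $KV$ nodes, where $K$ is a constant.

Let $\partial\Gamma$ denote the edge boundary of $\Gamma$ in $\mathbb Z^d$. The number of connected sets $\Gamma\ni x$ with $|\Gamma|=N$ and $|\partial\Gamma|\le\beta N$ is at most $e^{h(\beta)N}$, where

$$h(\beta)=(1+\beta)\log(1+\beta)-\beta\log\beta.$$

Indeed, as in [13], each such set is the cluster of $x$ with probability at least $e^{-h(\beta)N}$ in site percolation of density $1/(1+\beta)$. Also $\mathbb P(\sum_\Gamma\zeta'\le0)\le e^{-I(2\alpha)N}$. Choose $\beta>0$ so small that $(1+\alpha)(I(2\alpha)-h(\beta))>I(2\alpha)$, and sum over $x\in S$ and $N>V$. With high probability, every connected $\Gamma\subset S$ satisfies

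$$|\Gamma|>V\ \text{ and }\ \sum_\Gamma\zeta'\le0\quad\Longrightarrow\quad|\partial\Gamma|>\beta V. \tag{3.7}$$

Work on these two events. Suppose that a component of $\{z>w^2+\ell\}$ has more than $V$ nodes. For $0\le t\le\ell$, let $\Gamma_t$ be the component of $\{z>w^2+t\}$ containing it. Since $z$ decreases along every edge leaving $\Gamma_t$, we have $\sum_{\Gamma_t}\zeta'=-\sum_{\Gamma_t}Az\le0$. So $|\partial\Gamma_t|>\beta V$.

Put $\chi=\min\{z-w^2,\ell\}$ on $\Gamma_0$, and $\chi=0$ elsewhere. The coarea formula gives

$$\sum|\nabla\chi|\ge\int_0^\ell|\partial\Gamma_t|\,dt\ge\ell\beta V.$$

On each edge meeting $\Gamma_0$, $\chi$ is a nondecreasing 1-Lipschitz function of $z$. Hence

$$\|\nabla\chi\|^2\le\chi^TAz=-\chi^T\zeta'\le b\ell KV.$$

At most $2dKV$ edges meet $\Gamma_0$, so the Cauchy–Schwarz inequality yields $\ell\le2dbK^2/\beta^2$. Any $t_1>w^2+2dbK^2/\beta^2$ therefore has the required property. □

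**Lemma 3.6.** *On the event of Lemma 3.5, $\lambda_{\min}(A+W)\ge(1-o(1))\lambda_dV^{-2/d}$, uniformly in $\phi$.*

*Proof.* We first recall the lattice form of the Faber–Krahn inequality:

$$\lambda(\Gamma)\ge(1-o(1))\lambda_dV^{-2/d}\quad\text{if }|\Gamma|\le V. \tag{3.8}$$

To see it, assume $\lambda=\lambda(\Gamma)\le\lambda_dV^{-2/d}$, and take a nonnegative unit eigenvector. Let $f$ be its multilinear interpolant and $f_0$ its piecewise constant extension. Then $\|\nabla f\|_{L^2}^2\le\lambda$ by Jensen's inequality, and $\|f-f_0\|_{L^2}^2\le C\lambda$. For $s=\lambda^{1/4}V^{-1/2}$, the set $\{f>s\}$ has measure at most $V(1+C\sqrt\lambda)$, and $\|(f-s)_+\|_{L^2}\ge1-\lambda^{1/4}-C\sqrt\lambda$. The Faber–Krahn inequality in $R^d$, applied to $(f-s)_+$, gives (3.8).

Now let $\lambda=\lambda_{\min}(A+W)$, with unit eigenvector $\psi$. We may again assume $\lambda\le\lambda_dV^{-2/d}$. Put $p=z+t_0$ on all of $\mathbb Z^d$. Then $\|\nabla\psi\|^2\le\lambda$, and $\sum\psi^2/p\le\lambda/\alpha$ by (3.3). Moreover, $-\Delta p\ge-b$ on $S$. Every positive $p$ satisfies

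$$\|\nabla\psi\|^2\ge\sum\psi^2\,\frac{-\Delta\sqrt p}{\sqrt p},\qquad \frac{-2\Delta\sqrt p}{\sqrt p}(x)=\frac{-\Delta p}{p}(x)+\sum_{y\sim x}\Big(\sqrt{p(y)/p(x)}-1\Big)^2,$$

where the inequality is proved like (3.3). Consequently,

$$\sum_x\psi(x)^2\sum_{y\sim x}\Big(\sqrt{p(y)/p(x)}-1\Big)^2\le C_1\lambda,\qquad C_1=2+b/\alpha. \tag{3.9}$$

Fix $\beta>0$ and let $\chi=\min\{1,\beta\log_+(p/(t_0+t_1))\}$. Orient each edge $xy$ so that $p(x)\le p(y)$. Then $0\le\chi(y)-\chi(x)\le2\beta(\sqrt{p(y)/p(x)}-1)$, and

$$(\chi\psi)(y)-(\chi\psi)(x)=\chi(y)\big(\psi(y)-\psi(x)\big)+\psi(x)\big(\chi(y)-\chi(x)\big).$$

By (3.9), $\|\nabla(\chi\psi)\|\le(1+2\beta\sqrt{C_1})\sqrt\lambda$. Since $\chi=1$ where $p\ge e^{1/\beta}(t_0+t_1)$, we also have

$$\|\psi-\chi\psi\|^2\le e^{1/\beta}(t_0+t_1)\lambda/\alpha=o(1).$$

Finally, $\chi\psi$ is supported in $\{z>t_1\}$. Applying (3.8) to each component gives $(1+2\beta\sqrt{C_1})^2\lambda\ge(1-o(1))\lambda_dV^{-2/d}$. As $\beta$ is arbitrary, the lemma follows. □

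The following estimate is a lattice version of one in [17, Chapter 3].

**Lemma 3.7.** *If $W\ge0$ and $0<\lambda\le\min\{1,\lambda_{\min}(A+W)\}$, then $P_x(\vartheta>t)\le C(1+\lambda t)^{d/2}e^{-\lambda t}$, where $C=C(d)$.*

*Proof.* We may assume $\lambda t\ge1$. Let $R=3\sqrt\lambda\,t$. A coordinate increment has moment generating function $e^{2t(\cosh s-1)}\le e^{2ts^2}$ for $|s|\le1$. Taking $s=\pm\sqrt\lambda$ gives $P_x(X_t\notin B_R(x))\le2de^{-\lambda t}$. By (2.5) at time $1/\lambda$ and the spectral theorem,

$$P_x\big(\vartheta>t,\ X_t\in B_R(x)\big)\le C\lambda^{d/4}e^{-\lambda(t-1/\lambda)}R^{d/2}\le C(\lambda t)^{d/2}e^{-\lambda t}.\qquad\square$$

**Lemma 3.8.** *Let $\mu_0<0<\mu$ or $\mu<0$, and fix $\eta>0$. With high probability there is $U\subset S$ such that $\lambda(U)\le(1+\eta)\Lambda$ and $\bar u\ge c/\Lambda$ on $U$.*

*Proof.* Let $\mu_0<0<\mu$, and fix a small $\beta\in(0,|\mu_0|)$. Let $B$ be the set of lattice points in an open Euclidean ball of volume $(1-\beta)\log n/I(-\beta)$ centered at a node. Denote the radius by $R$, and let $\mathcal E_B$ be the event $\|G_B(\zeta+\beta)\|_\infty\le\beta^2R^2/(4d)$.

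Tilt the law of each $\zeta(x)$, $x\in B$, by $e^{-\theta\zeta(x)}$, choosing $\theta>0$ so that the mean becomes $-\beta$. The density of the original law with respect to the tilted one is

$$\exp\Big(-I(-\beta)|B|+\theta\sum_B(\zeta+\beta)\Big).$$

By Lemma 3.3 and Chebyshev's inequality, both $\mathcal E_B$ and $|\sum_B(\zeta+\beta)|\le|B|^{2/3}$ hold with tilted probability tending to one. Thus $\mathbb P(\mathcal E_B)\ge n^{-1+\beta-o(1)}$.

The cube $S$ contains at least $cn/\log n$ disjoint translates of $B$. So with high probability $\mathcal E_B$ occurs for one of them. Let $U$ be the concentric lattice ball of radius $(1-\beta)R$. By (2.1) and (2.2),

$$\bar u\ge\beta G_B\mathbf 1-G_B(\zeta+\beta)\ge\beta^2R^2/(4d)\quad\text{on }U.$$

Sampling smooth test functions gives $\lambda(U)\le(1+o(1))(1-\beta)^{-2}\lambda_d|B|^{-2/d}$. By continuity of $I$, this is at most $(1+\eta)\Lambda$ for small $\beta$ and large $n$.

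If $\mu<0$, take $U=S\cap[\beta L,(1-\beta)L]^d$. Then $\lambda(U)=(1+o(1))(1-2\beta)^{-2}\Lambda$. By (2.1), (2.2) and Lemma 3.3, with high probability $\bar u\ge|\mu|G_S\mathbf 1-G_S(\zeta-\mu)\ge cL^2$ on $U$. □

**Theorem 3.1.** *Fix $H$ and $\delta<H$.*

*(a) If $\mu_0>0$, then almost surely $\|\varepsilon^k\|_\infty\le Ce^{-ck}$ for all $n$ and $k$.*

*(b) Let $\mu_0<0<\mu$ or $\mu<0$, and fix $\eta\in(0,1)$. Define $\Lambda$ by (1.2) and $\kappa$ by Lemma 2.3. With high probability, for all $k\ge0$, all $0\le\phi\le M$ and all $|u^0|\le M$,*

$$\|\varepsilon^k\|_\infty\le C\Lambda^{-1}e^{-(1-\eta)\kappa\Lambda k}, \tag{3.10}$$

*and, whenever $u^0\le\phi$,*

$$\|\varepsilon^k\|_\infty\ge c\,\Lambda^{-1}e^{-(1+\eta)\kappa\Lambda k}. \tag{3.11}$$

*In particular, for $u^0\le\phi$ the least $k$ with $\|\varepsilon^k\|_\infty\le\mathrm{tol}$ satisfies (1.3), uniformly in $\mathrm{tol}\in(0,1]$.*

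*Proof.* (a) A large constant vector $v$ satisfies the assumptions of Lemma 3.1. By (2.4) and (3.2), $\|T_W^{k_0}\|_\infty\le1/2$ for a constant $k_0$.

(b) Put $\eta'=\eta/4$ and $\lambda=(1-\eta')\Lambda$. With high probability there is $v$ as in Lemma 3.1 with

$$\|v\|_\infty\le C/\Lambda,\qquad\lambda_{\min}(A+W)\ge\lambda.$$

For $\mu>0$, take (3.4) with small $\alpha$, and use (3.6) and Lemma 3.6. For $\mu<0$, take $v=M+1+CA^{-1}\mathbf 1$, and use $\lambda(S)\sim d\pi^2/L^2$.

Let $t=(1-\eta')\kappa k$. By (3.1) and Lemmas 2.3 and 3.7,

$$\|\varepsilon^k\|_\infty\le\frac C\Lambda\max_x\big(P_x(\vartheta>t)+P_x(\tau_k<t)\big)\le\frac C\Lambda\big(e^{-(1-\eta')\lambda t}+e^{-ck}\big).$$

Since $\Lambda\to0$, this proves (3.10).

For the lower bound, take $U$ from Lemma 3.8 with $\eta'$ in place of $\eta$. Apply Lemma 3.2 with $\ell=c/(2\Lambda)$. As $g$ is bounded and monotone, $q=o(1/\ell)=o(\Lambda)$. Choose $x$ as in (2.3), and let $t=(1+\eta')\kappa(k+k_0)$. For a large constant $k_0$ and all large $n$,

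$$p_k(x)\ge e^{-qt}P_x(\tau_{k+k_0}\le t<\sigma_U)\ge e^{-qt}\big(e^{-\lambda(U)t}-Ce^{-c(k+k_0)}\big)\ge\tfrac12e^{-(q+\lambda(U))t}.$$

This proves (3.11). Finally, $\log(1/(\Lambda\,\mathrm{tol}))\to\infty$ uniformly in $\mathrm{tol}\le1$, and $\eta$ is arbitrary. So (1.3) follows. □

The remaining growth with $n$ for $\mu>0$ is caused by rare regions, and it disappears for the mean error. The exponent below is that of Donsker and Varadhan [10].

**Theorem 3.2.** *Let $\mu_0<0<\mu$, fix $H$ and $\delta<H$, and let $\phi,u^0$ be deterministic. For all $n$, $x\in S$ and $k\ge1$,*

$$\mathbb E|\varepsilon^k(x)|\le C\exp\big(-ck^{d/(d+2)}\big).$$

*Proof.* Use (3.4) with $\alpha=\mu/4$. Up to time $\tau_k$ the walk stays in $B_{2Hk}(x)$. Let $Z$ be the maximum of $z$ on this cube. By (3.1), $|\varepsilon^k(x)|\le2(Z+t_0)P_x(\vartheta>\tau_k)$. Lemma 3.4 gives $\mathbb P(Z>w^2)\le Ck^de^{-cw^d}$ for all integers $w\ge w_0$. Hence, with a smaller $c$,

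$$\mathbb E[Z+t_0;Z>w^2]\le Ck^de^{-cw^d}.$$

If $Z\le w^2$, then (3.2) and the Markov property give $P_x(\vartheta>\tau_k)\le2e^{-ck/w^2}$. Choose $w=\lceil w_0+k^{1/(d+2)}\rceil$. □

## 4. The Effect of Overlap

We now allow $H$ and $\delta$ to depend on $n$, but not on $\xi$. Recall that $D=\delta+1\le H$ and $r=(\log n)^{1/d}$. Define

$$\Psi=\begin{cases}HD/r^2,&H\le r,\\ D/r,&D\le r\le H,\\ (D/r)^{d/(d-1)},&r\le D\le\log n,\\ D,&D\ge\log n.\end{cases}$$

**Theorem 4.1.** *Let $\mu_0<0<\mu$. There are $c_0,c,C>0$, independent of $H$ and $\delta$, such that with high probability*

$$\|\varepsilon^k\|_\infty\le Cr^2e^{-c\Psi k}\quad\text{for all }k. \tag{4.1}$$

*If in addition $H\le L/2$, $D\le c_0\log n$ and $u^0\le\phi$, then with high probability*

$$\|\varepsilon^k\|_\infty\ge c\,e^{-C\Psi k}\quad\text{for all }k. \tag{4.2}$$

*Proof of (4.1).* Use (3.4) with $\alpha=\mu/4$. By (3.6), $\|\varepsilon^0\|_\infty\le Cr^2$. Let $K$ be a large constant, chosen below.

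If $D\le Kr$, then $\Psi\le K^2$ and $(r+r^2/H)/D\le C/\Psi$. By (3.2) and (3.6), $\|T_W^{k_0}\|_\infty\le1/2$ for some $k_0\le C/\Psi$. This gives (4.1).

Now let $D>Kr$. Then $\Psi\ge K$ and $D/\Psi=\max\{1,(\log n/D)^{1/(d-1)}\}$. For a large constant $K_1$ put

$$w=\lceil K_1D/\Psi\rceil,\qquad s=\lfloor D/(dw)\rfloor.$$

If $K\ge2dK_1$, then $s\ge D/(2dw)\ge\Psi/(4dK_1)$ and $sw^d\ge K_1\log n/(2d)$.

Consider self-avoiding paths of $s$ adjacent $w$-cells whose first cell meets $S$. By Lemma 3.4, the probability that one of them has at least $s/2$ bad cells is at most $n(4d)^se^{-csw^d/2}$. This is at most $1/n$ for large $K_1$. Assume that there is no such path. By time $\tau_1$, some coordinate of a walk started in $S$ has changed by at least $D/d\ge sw$. So the walk has visited at least $s/2$ good cells.

A *trial* starts at a node $y$ of a good cell and ends when the walk leaves $B_{K_2w}(y)$. Optional stopping for $\|X_t-y\|^2-2dt$, together with (3.1), shows that the walk survives a trial with probability at most

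$$\frac{2dE_y\vartheta}{(K_2w)^2}\le\frac{2d(w^2+t_0)}{\alpha(K_2w)^2}\le\frac12,$$

provided that the integer constant $K_2$ is large.

Start a new trial whenever the walk is in a good cell and no trial is running. Each trial meets at most $N=(2K_2+1)^d$ cells. So at least $s/(2N)-1$ trials are completed by time $\tau_1$. For large $K$, the strong Markov property yields

$$\|T_W\|_\infty=\max_xP_x(\vartheta>\tau_1)\le2^{1-s/(2N)}\le e^{-c\Psi}.$$

*Proof of (4.2).* We look for a box across an interface on which $\zeta$ is negative. Put $a=H\lfloor L/(2H)\rfloor\in[L/4,L/2]$ and

$$w=\big\lfloor c_1\min\{r,(\log n/D)^{1/(d-1)}\}\big\rfloor,\qquad0<c_1\le1.$$

Write $x=(x_1,x')$. For $y'\in\mathbb Z^{d-1}$, let

$$U=\{x:\ a-\delta-w<x_1<a+D+w,\ |x'-y'|_\infty<w\},$$

and define $B$ in the same way with $2w$ in place of $w$. Then $|B|\le6\cdot4^{d-1}c_1\log n$. For small $c_1$, the probability that $\zeta\le\mu_0/2$ throughout $B$ is at least $n^{-1/4}$. For large $n$ there are more than $n^{1/3}$ disjoint choices of $B$ in $S$. With high probability one of them has this property.

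For that choice, (2.1) and (2.2) give $\bar u\ge2\ell$ on $U$, where $\ell=|\mu_0|w^2/(8d)$. If $c_0\le1$ is small and $n$ is large, then $\ell\ge M$. Lemma 3.2 applies with $q\le C/w^2$, and it remains to bound $p_k$ from below. Let $c_2\le1$ be a small constant.

*Case 1: $H\le c_2r$.* Here $w=\lfloor c_1r\rfloor$, so $\max\{q,\lambda(U)\}\le\lambda:=C/r^2$. Choose $c_2$ so that $8\lambda H^2\le1$. For the exit time $\sigma$ from $Q_{i,\delta}$, Kac's moment formula and Lemma 2.2 give $E_y\sigma^j\le j!\,(2H^2)^{j-1}E_y\sigma$. Hence $E_ye^{2\lambda\sigma}\le1+4\lambda E_y\sigma$. Using Lemma 2.2 again,

$$E_xe^{2\lambda\tau_k}\le2e^{8\lambda HDk}.$$

For $t=8HDk+2/\lambda$ this implies $P_x(\tau_k>t)\le\frac12e^{-\lambda t}$. At the point $x$ of (2.3),

$$p_k(x)\ge e^{-qt}\big(P_x(\sigma_U>t)-P_x(\tau_k>t)\big)\ge\tfrac12e^{-2\lambda t}\ge ce^{-C\Psi k}.$$

*Case 2: $H>c_2r$.* Start at $x=(a-\delta,y')$. Let $\sigma_k$ be the time at which the first coordinate completes $k$ alternating passages between $a-\delta$ and $a+D$. No set $Q_{i,\delta}$ meets both of these layers. Thus $[\sigma_j,\sigma_{j+1}]$ cannot lie in $[\tau_j,\tau_{j+1})$, and induction gives $\tau_k\le\sigma_k$.

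The other coordinates are independent of the first. By (2.3) in dimension $d-1$, they stay in the cross section of $U$ until time $t$ with probability at least $e^{-C_2t/w^2}$. Choose $\gamma=C/w$ so that $2(\cosh\gamma-1)\ge q+C_2/w^2$.

Kill the first coordinate at rate $2(\cosh\gamma-1)$ and at the two ends of $U$. Its probability of completing a passage solves a three-term recurrence whose solution is a multiple of $\sinh(\gamma j)$. Therefore

$$p_k(x)\ge E_x[e^{-q\sigma_k};\sigma_k<\sigma_U]\ge\Big(\frac{\sinh\gamma w}{\sinh\gamma(w+2\delta+1)}\Big)^k\ge e^{-(\gamma+1/w)(2\delta+1)k}.$$

The last step uses $\gamma\coth\gamma t\le\gamma+1/t$. In this case $D/w\le C\max\{D/r,(D/r)^{d/(d-1)}\}\le C\Psi$, and (4.2) follows. □

**Corollary 4.1.** *Let $\mu_0<0<\mu$, $\delta<H\le L/2$ and $u^0\le\phi$. Put $\varrho=\limsup_k\|\varepsilon^k\|_\infty^{1/k}$.*

*(a) If $D=o((\log n)^{1/d})$, then $\varrho\to1$ in probability.*

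*(b) If $\liminf D/(\log n)^{1/d}>0$, then with high probability $\varrho$ is at most a constant less than one, whatever the number of subdomains.*

*(c) For each $p>0$ there is $C_p$ such that, if $D\ge C_p\log n$, then with high probability $\|\varepsilon^1\|_\infty\le n^{-p}$.*

*Proof.* In (a), $\Psi\le D/r\to0$. In (b), $\Psi$ is bounded below because $H\ge D$. In (c), $\Psi=D$. □

## 5. Examples

Let $d=2$ and $\phi=u^0=0$. Then $\lambda_2=\pi j_0^2$, where $j_0\approx2.405$ is the first zero of the Bessel function $J_0$.

**Example 1.** Let $g=0$. Let $\xi(x)=-1$ with probability $p$, and $\xi(x)=1$ otherwise. Only the obstacle absorbs errors in the interior.

**Example 2.** Let $g(u)=u/(1+u)$. Let $\xi(x)=-2$ with probability $p$, and $\xi(x)=0$ otherwise. The solution is positive unless $\xi$ vanishes on $S$, so the absorption comes from the source term.

In both examples $\zeta=\pm1$ and $\mu=1-2p$. For $0<p<1/2$ we have $I(0)=-\frac12\log(4p(1-p))$. By Theorem 3.1, the two examples have the same asymptotic iteration count:

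$$\frac{\log n}{\kappa\pi j_0^2I(0)}\,\log\frac{\log n}{\mathrm{tol}}\quad\text{if }0<p<\tfrac12,\qquad\qquad\frac{n}{2\pi^2\kappa}\,\log\frac n{\mathrm{tol}}\quad\text{if }p>\tfrac12.$$

For the projected Jacobi method ($H=1$, $\delta=0$), $\kappa=1/4$. The first formula is asymptotic in $\log n$, and we make no claim about its accuracy on small grids.

## 6. Conclusion

For the random problem (1.1), the sign of $\mathbb E\xi+g(\infty)$ decides whether one-level RAS with fixed subdomains needs a power of $n$ or at most a power of $\log n$ iterations. When $\mu_0<0<\mu$, the method is asymptotically as slow as linear RAS on a ball of $\log n/I(0)$ nodes. An overlap comparable with the radius of this ball is necessary and sufficient for a convergence factor bounded away from one.

The borderline cases $\mu=0$ and $\mu_0=0$ remain open here. It would also be of interest to treat unbounded data, and convex source terms such as $u^2$, to which Lemma 3.1 does not apply.
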